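# On Exponential Convergence of Ordinal Comparisons of Queues and Other Input-Driven Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ordinal comparisons of i.i.d. outputs converge exponentially under a moment generating function condition. This note finds the condition that replaces it for a large class of dynamic systems. Each design is a known simulator whose output is an increasing limit of nonnegative finite-run costs. The designs have independent i.i.d. input streams with unknown laws, and $n$ inputs of each are observed. The mean costs are finite, with a unique minimum. We give a single rule, based on truncation and resampling, whose error exponent in $n$ is the best possible among rules consistent for all input laws, except possibly at a jump of the rate function. Suppose further that the best design has a finite horizon, or is a continuous monotone recursion with independent scalar inputs, a unique stationary law and a coercive cost. Then exponential convergence is possible if and only if its mean cost is finite on some relative entropy ball around its input law. For the $p$th moment of delay in a GI/GI/$s$ queue with load $a<s$, the condition is that $S^{1+p/(s-\lfloor a\rfloor)}$ have a finite exponential moment, where $S$ is the service time.**

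***Index Terms*—Large deviations, ordinal optimization, queues, relative entropy, steady-state simulation.**

## I. Introduction

Deciding which of several designs has the smallest mean can be much easier than estimating the means, because the probability of a wrong decision may decay exponentially in the sample size. This observation underlies the ordinal optimization approach of Ho *et al.* [12], and it was proved under exponential moment conditions in [5], [10] and [20]. Fu and Jin [9] showed that a finite moment generating function is also necessary for sample means of i.i.d. outputs, and that a fixed, sufficiently high truncation level restores the exponential rate.

The systems that motivated ordinal optimization, however, are dynamic. In a stable single-server queue in which waiting occurs, the probability that the average delay overestimates its mean by a given amount decays subexponentially, even with bounded inputs [6], [17]. We ask whether the fault lies with the time average or with the problem, and what the best attainable rate is.

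The setting is the following. Design $i\in\{1,\ldots,m\}$ is driven by i.i.d. inputs $\xi_{i,1},\xi_{i,2},\ldots$ with unknown law $P_i$ on a standard Borel space. The $m$ streams are independent, and we write $P=P_1\times\cdots\times P_m$. A run of length $k$ produces a cost $X_i^{(k)}$, which is a known measurable function of the first $k$ inputs. We assume that $0\le X_i^{(1)}\le X_i^{(2)}\le\cdots$, and define
$$X_i=\lim_{k\to\infty}X_i^{(k)},\qquad J_i(R)=E_R[X_i]\in[0,\infty]$$
for any input law $R$. At the true law, suppose
$$J_1(P_1)<J_i(P_i)<\infty,\qquad i=2,\ldots,m. \tag{1}$$

Taking $X_i=\xi_{i,1}\ge0$ gives the comparison of random variables in [9]. Nonnegative costs accumulated up to a stopping time are also covered, as are steady states of *monotone recursions*, defined as follows. The state $w$ lies in $[0,\infty)^d$, and the driving vector $z$ lies in a product of $L$ closed intervals, possibly unbounded. The transition map $F(w,z)$ and the cost $c(w)\ge0$ are continuous and nondecreasing in every argument. As in Loynes [16], the states
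$$W^{(t)}=F(\cdot,Z_1)\circ\cdots\circ F(\cdot,Z_t)(0)$$
increase to a limit $W$, and the output is $\lim_t c(W^{(t)})$. The recursion is *stable* if $W$ is a.s. finite. Examples include multiserver, tandem and fork–join queues.

For a monotone recursion, we assume that the $L$ coordinates of an input are independent under $P_i$. We build this into the simulator by letting $Z_t$ take its $l$th coordinate from input number $(t-1)L+l$. Then $X_i^{(k)}=c(W^{(\lfloor k/L\rfloor)})$, and $J_i(R)$ depends only on the one-dimensional marginals of $R$.

A *rule* observes $n$ inputs of each design and returns, possibly at random, a nonempty set $I_n$ of designs. It is *consistent* if
$$Q\Big(I_n\subseteq\arg\min_i J_i(Q_i)\Big)\to1$$
for every $Q=Q_1\times\cdots\times Q_m$ with $\min_iJ_i(Q_i)<\infty$. Truncation at a fixed level is generally not consistent in this sense. A rule *converges exponentially* at $P$ if $\liminf_n-n^{-1}\log P(I_n\ne\{1\})>0$.

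For i.i.d. outputs, Glynn and Juneja [11] identified the obstruction that unbounded support creates for fixed-confidence selection. Kagrecha *et al.* [14] showed that no consistent rule converges exponentially when the best design has a regularly varying tail, and they used growing truncation levels to obtain nearly exponential rates. For Markov models, Meyn [17] obtained exponential bounds from control variates built with knowledge of the model. Resampling of simulation inputs goes back at least to [2]. Qian *et al.* [18] used subsamples of size $k$ to obtain bounds of order $\exp(-\gamma n/k)$ under heavy tails. Large deviation principles for U-statistics of fixed order are given in [7]. A steady-state mean requires both the order and the truncation level to grow, and it is typically a discontinuous function of the input law.

First, we show that truncating and resampling, with run length and truncation level increasing slowly, attains the optimal exponent at every $P$ satisfying (1), except possibly at a jump of the rate function (Theorem 2.1). No tail bound or mixing rate has to be known. Second, we decide when this exponent is positive. If the best design has a finite horizon, or is a monotone recursion with a unique stationary law and a coercive cost, this happens exactly when $J_1$ is finite on a relative entropy ball around $P_1$ (Theorem 2.2). Last, we evaluate the condition for GI/GI/$s$ queues (Theorem 2.3).

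A finite moment generating function of the *output* turns out to be neither necessary nor sufficient. Some outputs with polynomial tails can be compared at an exponential rate. Yet no consistent rule achieves such a rate when the best design is an M/M/1 queue judged by its mean delay.

## II. Main Results

We begin with two auxiliary lemmas. Write $D(R\|P)$ for relative entropy and $Rg=\int g\,dR$. We use the chain rule, convexity, Pinsker's inequality, and the variational formula
$$D(R\|P)=\sup_{g\text{ bounded}}\,(Rg-\log Pe^{g}). \tag{2}$$
We also use superadditivity: if $P$ is a product law, then $D(R\|P)$ is at least the sum of the relative entropies of the marginals.

*Lemma 2.1:* Let $P$ be any law, let $r>0$, and let $1\le k\le q\le n/2$ be integers. Let $A$ be a permutation-invariant event with $P^n(A)\ge e^{-(n-2q)r}$, and let $\mu_k$ be the law of the first $k$ coordinates under $\mu=P^n(\cdot\mid A)$. Then there is a mixture $\nu$ of laws $R^k$, each with $D(R\|P)\le r$, such that for every measurable $g$ with $0\le g\le M$,
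$$\left|\sqrt{\mu_kg}-\sqrt{\nu g}\right|\le\sqrt M\left(k\sqrt{\frac r{2q}}+\sqrt2\,e^{-qr/2}\right). \tag{3}$$

*Remark:* The proof adapts the conditioning argument used for information-theoretic de Finetti theorems; see [3] and the references there.

*Proof:* For $x=(x_1,\ldots,x_t)$, let $R_x$ and $\mu_k^x$ be the conditional laws under $\mu$ of the next coordinate and of the next $k$ coordinates. Put
$$h_t=\int D(R_x\|P)\,\mu_t(dx).$$
By exchangeability and convexity, $h_t$ is nondecreasing in $t$. By the chain rule,
$$\sum_{t=0}^{n-1}h_t=-\log P^n(A)\le(n-2q)r.$$
Hence $h_t\le r$ for $t\le2q-2$. Each one-dimensional marginal of $\mu_k^x$ is $R_x$, so
$$\tau_t:=\int D(\mu_k^x\|R_x^k)\,\mu_t(dx)=\sum_{l=0}^{k-1}(h_{t+l}-h_t).$$
Telescoping gives $\sum_{t=0}^{q-1}\tau_t\le\sum_{l=0}^{k-1}lr\le k^2r/2$. Fix $t<q$ with $\tau_t\le k^2r/(2q)$. By convexity, $\nu_0=\int R_x^k\,\mu_t(dx)$ satisfies $D(\mu_k\|\nu_0)\le k^2r/(2q)$.

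Let $f=d\mu_t/dP^t$. Given $x$, the remaining $n-t$ coordinates have density at most $e^{(n-2q)r}/f(x)$ with respect to $P^{n-t}$. By superadditivity,
$$(n-t)D(R_x\|P)\le(n-2q)r-\log f(x).$$
Thus $D(R_x\|P)>r$ implies $f(x)<e^{-qr}$, an event of $\mu_t$-probability at most $e^{-qr}$. Replacing $R_x$ by $P$ on this event gives a mixture $\nu$ of the required kind with $\|\nu-\nu_0\|_1\le2e^{-qr}$.

Finally, let $H$ denote the $L^2$ distance between square roots of densities. The left side of (3) is at most $\sqrt M\,H(\mu_k,\nu)$. Since $H^2$ is bounded both by relative entropy and by $L^1$ distance, the triangle inequality gives (3). ■

*Lemma 2.2:* Suppose $\sup_vD(R_v\|P)<\infty$. Then there is a law $R$ such that, along a subsequence, $R_v^kg\to R^kg$ for every $k$ and every bounded measurable $g$. Along this subsequence, $D(R\|P)\le\liminf_vD(R_v\|P)$.

*Proof:* The entropy bound makes the densities $dR_v/dP$ uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(P)$ to the density of a law $R$. This gives the asserted convergence when $g$ is a finite linear combination of indicators of rectangles. Any bounded $g$ is a limit in $P^k$-probability of a uniformly bounded sequence of such functions. The densities $dR_v^k/dP^k$ are uniformly integrable, since $D(R_v^k\|P^k)=kD(R_v\|P)$, so the convergence extends to $g$. The last assertion follows from (2). ■

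We now define the rule. Choose positive integers $k_n,M_n,N_n$ with
$$k_n\to\infty,\qquad M_n\to\infty,\qquad\frac{k_n^2M_n}{n}\to0,\qquad\frac{N_n}{nM_n}\to\infty. \tag{4}$$
Draw a uniformly random ordered list of $k_n$ distinct indices from $\{1,\ldots,n\}$. Run each design $i$ on its observed inputs with these indices, and record $X_i^{(k_n)}\wedge M_n$. Let $\hat J_{i,n}$ be the average over $N_n$ independent lists, and define
$$\hat I_n=\arg\min_{i}\hat J_{i,n}.$$
For real $\delta$, define the rate function
$$\rho(\delta)=\min_{i\ge2}\ \inf\big\{D(R_1\|P_1)+D(R_i\|P_i):\ J_1(R_1)>J_i(R_i)+\delta\big\},$$
where $\inf\emptyset=\infty$. It is nondecreasing, and $\rho(0-)$ denotes its left limit at zero.

*Theorem 2.1:* The rule $\hat I_n$ is consistent. Moreover, the following hold under (1).

i) Every consistent rule satisfies
$$\limsup_{n\to\infty}-\frac1n\log P(I_n\ne\{1\})\le\rho(0).$$

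ii) The rule $\hat I_n$ satisfies
$$\liminf_{n\to\infty}-\frac1n\log P(\hat I_n\ne\{1\})\ge\rho(0-).$$

*Remark:* Adding a fixed cost to design 1 translates $\rho$. The two bounds therefore coincide for all but countably many values of that cost.

*Proof:* Put $g_{i,n}=X_i^{(k_n)}\wedge M_n$ and $J_{i,n}(R)=R^{k_n}g_{i,n}$. Let $U_{i,n}$ be the conditional mean of $\hat J_{i,n}$ given the observations. It is the average of $g_{i,n}$ over all ordered lists, and hence also an average over permutations of means of $\lfloor n/k_n\rfloor$ independent terms [13]. Under any law $Q$, therefore, $E\hat J_{i,n}=J_{i,n}(Q_i)\to J_i(Q_i)$ and
$$\operatorname{Var}\hat J_{i,n}\le M_nJ_{i,n}(Q_i)\left(\frac1{\lfloor n/k_n\rfloor}+\frac1{N_n}\right).$$
By (4) and Chebyshev's inequality, $\hat J_{i,n}\to J_i(Q_i)$ in probability, whether the limit is finite or not. This proves consistency.

i) We use Bahadur's change of measure [1]. Suppose $J_1(R_1)>J_i(R_i)$ and $\Delta=D(R_1\|P_1)+D(R_i\|P_i)<\infty$. Obtain $Q$ from $P$ by replacing $P_1,P_i$ with $R_1,R_i$. Design 1 is not optimal under $Q$, so $Q(I_n\ne\{1\})\to1$. Let $\Lambda_n$ be the log-likelihood ratio of $Q^n$ to $P^n$. For $\eta>0$,
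$$P(I_n\ne\{1\})\ge e^{-n(\Delta+\eta)}\,Q\big(I_n\ne\{1\},\ \Lambda_n\le n(\Delta+\eta)\big).$$
The last probability tends to one by the law of large numbers, which proves i).

ii) Fix $i\ge2$ and $0<r<\rho(0-)$, and choose $\delta>0$ with $\rho(-2\delta)>r$. By the definition of $\rho$,
$$D(R_1\|P_1)+D(R_i\|P_i)<\rho(-2\delta)\ \Longrightarrow\ J_1(R_1)\le J_i(R_i)-2\delta. \tag{5}$$
Put $C=J_i(P_i)$. We claim that for all large $n$,
$$D(R_1\|P_1)+D(R_i\|P_i)\le r\ \Longrightarrow\ J_1(R_1)\le C\ \text{ and }\ J_{i,n}(R_i)\ge J_1(R_1)+\delta. \tag{6}$$
The first inequality follows by applying (5) to the pair $(R_1,P_i)$.

Suppose the second fails at pairs $(R_{1,n},R_{i,n})$ for infinitely many $n$. Pass to a subsequence along which both entropies converge, $J_1(R_{1,n})\to y\le C$, and $R_{i,n}$ converges to some $R_i$ as in Lemma 2.2. For fixed $k$ and $M$,
$$E_{R_i}[X_i^{(k)}\wedge M]\le\liminf_nJ_{i,n}(R_{i,n})\le y+\delta,$$
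so $J_i(R_i)\le y+\delta$. On the other hand,
$$\limsup_n\big[D(R_{1,n}\|P_1)+D(R_i\|P_i)\big]\le r.$$
Applying (5) to $(R_{1,n},R_i)$ now gives $y\le J_i(R_i)-2\delta$, a contradiction. This proves (6). Note that no limit of $R_{1,n}$ was taken, so no continuity of $J_1$ is needed.

Let $\gamma=\sqrt{C+\delta}-\sqrt C$ and $q_n=\lceil k_n\sqrt{nM_n}\rceil$. By (4), $q_n/n\to0$. Also, the right side of (3) with $(k,M,q)=(k_n,M_n,q_n)$, which we denote by $\eta_n$, tends to zero. Consider the permutation-invariant event
$$A_n=\left\{\sqrt{U_{i,n}}\le\sqrt{U_{1,n}}+\gamma/2\right\}.$$
Suppose that $n$ is large and $P(A_n)\ge e^{-(n-2q_n)r}$, and take $\mu_{k_n}$ and $\nu$ from Lemma 2.1. By exchangeability, $\mu_{k_n}g_{l,n}=E[U_{l,n}\mid A_n]$ for $l=1,i$. Minkowski's inequality then gives
$$\sqrt{\mu_{k_n}g_{i,n}}\le\sqrt{\mu_{k_n}g_{1,n}}+\gamma/2.$$
By superadditivity, the marginals of each law in the mixture $\nu$ satisfy the hypothesis of (6). Hence $\nu g_{1,n}\le C$ and $\nu g_{i,n}\ge\nu g_{1,n}+\delta$, so that
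$$\sqrt{\nu g_{i,n}}\ge\sqrt{\nu g_{1,n}}+\gamma.$$
By (3), these inequalities force $\gamma/2\le2\eta_n$, which is false for large $n$. Consequently, $P(A_n)<e^{-(n-2q_n)r}$ for all large $n$.

It remains to bound the resampling error. Given the observations, $\hat J_{l,n}$ is an average of $N_n$ i.i.d. variables in $[0,M_n]$ with mean $U_{l,n}$. By Hoeffding's bound [13, Th. 1], the probability that it deviates from $U_{l,n}$ to or beyond a value $y$ is at most $\exp(-N_n\,\mathrm{kl}(y/M_n,U_{l,n}/M_n))$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$,
$$P\left(\left|\sqrt{\hat J_{l,n}}-\sqrt{U_{l,n}}\right|\ge\frac\gamma4\right)\le2\exp\left(-\frac{N_n\gamma^2}{16M_n}\right).$$
Thus, for large $n$,
$$P(\hat J_{i,n}\le\hat J_{1,n})\le e^{-(n-2q_n)r}+4\exp\left(-\frac{N_n\gamma^2}{16M_n}\right).$$
The last term is superexponentially small by (4). Summing over $i$ and letting $r\uparrow\rho(0-)$ completes the proof. ■

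Independence across designs entered the proof of ii) only in checking the hypothesis of (6). Under any joint law of the $m$ simultaneous inputs, each marginal entropy is at most the joint entropy. Hence $\hat I_n$ still has exponent at least $\rho(0-)/2$ when the designs share inputs, although we do not claim optimality in that case.

The next result determines when the optimal exponent is positive. Let
$$B(r)=\{R:D(R\|P_1)\le r\}.$$
One might expect the answer to depend on how far $J_1$ can jump within $B(r)$ compared with the gap in (1). For the systems below, $J_1$ either jumps to infinity or does not jump at all.

*Theorem 2.2:* Suppose (1) holds.

i) If for every $r>0$ there is an $R\in B(r)$ with $J_1(R)=\infty$, then every consistent rule satisfies $n^{-1}\log P(I_n\ne\{1\})\to0$.

ii) Suppose $J_1$ is finite on $B(r)$ for some $r>0$, and one of the following holds:

- a) $X_1$ depends on a fixed finite number of inputs;
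- b) design 1 is a monotone recursion that has a unique stationary law under $P_1$ and is stable under every $R\in B(r)$.

Then $\rho(0-)>0$, so $\hat I_n$ converges exponentially.

*Remark:* If the cost is coercive, i.e., $c(w)\to\infty$ as $\max_jw_j\to\infty$, then finiteness of $J_1(R)$ implies stability. For such recursions with a unique stationary law, and for all finite-horizon outputs, finiteness of $J_1$ on a ball is therefore necessary and sufficient. For linear functionals with an exponential moment, the continuity property (7) below is due to Csiszár [4].

*Proof:* i) Taking $R_i=P_i$ shows that $\rho(0)=0$, and Theorem 2.1 applies.

ii) It suffices to show that
$$\lim_{r'\downarrow0}\ \sup_{R\in B(r')}J_1(R)=J_1(P_1). \tag{7}$$
Indeed, let $3\delta>0$ be smaller than every gap in (1). Approximating $X_i$ from below by $X_i^{(k)}\wedge M$ and using Pinsker's inequality shows that $J_i\ge J_i(P_i)-\delta$ on a small ball around $P_i$. Together with (7), this gives $\rho(-\delta)>0$.

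To prove (7), take any $R_u\in B(4^{-u})$, $u\ge1$. We must show that $\limsup_uJ_1(R_u)\le J_1(P_1)$. We do so by dominating a whole tail of this sequence by one law in $B(r)$.

Consider any law $\pi$ and probability densities $f_u$ with $D(f_u\pi\|\pi)\le4^{-u}$. Put
$$\bar f_v=1\vee\sup_{u\ge v}f_u,\qquad\varepsilon_v=\sum_{u\ge v}(4^{-u}+2^{-u}).$$
By Pinsker's inequality, $\int(\bar f_v-1)\,d\pi\le\sum_{u\ge v}2^{-u}$. The nonnegative function $\varphi(t)=t\log t-t+1$ is at most $1-t$ on $[0,1]$ and is increasing on $[1,\infty)$. In particular, $\varphi(\bar f_v)\le\sum_{u\ge v}\varphi(f_u)$. For any probability density $f\le\bar f_v$, we have $\int(1-f)^+d\pi=\int(f-1)^+d\pi$, and therefore
$$D(f\pi\|\pi)=\int\varphi(f)\,d\pi\le\int\varphi(\bar f_v)\,d\pi+\int(\bar f_v-1)\,d\pi\le\varepsilon_v. \tag{8}$$

In case a), take $\pi=P_1$ and $f_u=dR_u/dP_1$, and let $k$ be the number of inputs used. By (8), the law with density proportional to $\bar f_v$ lies in $B(r)$ for large $v$. Hence $X_1\prod_{j=1}^k\bar f_v(\xi_{1,j})$ is $P_1^k$-integrable. Also $f_u\to1$ a.s., because $\sum_u\int|f_u-1|\,dP_1<\infty$. Dominated convergence gives $J_1(R_u)\to J_1(P_1)$.

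In case b), fix one of the $L$ coordinates. Let $\pi$ and $f_u\pi$ be its laws under $P_1$ and $R_u$, with survival functions $G$ and $G_u$. Put $\bar G_v=G\vee\sup_{u\ge v}G_u$. For $x<y$,
$$0\le\bar G_v(x)-\bar G_v(y)\le\int_{(x,y]}\bar f_v\,d\pi,\qquad G(x)\le\bar G_v(x)\le\int_{(x,\infty)}\bar f_v\,d\pi.$$
Thus $\bar G_v$ is the survival function of a law whose $\pi$-density is at most $\bar f_v$, and $\bar G_v\downarrow G$.

Let $\bar R_v$ be the product of these laws over the $L$ coordinates. By (8), $D(\bar R_v\|P_1)\le L\varepsilon_v$, so $\bar R_v\in B(r)$ for large $v$. By monotonicity of $F$ and $c$, we have $J_1(R_v)\le J_1(\bar R_v)$.

Generate all driving vectors by inversion from the same independent uniform variables. The vectors $Z_t^v$ with law $\bar R_v$ then decrease a.s. to vectors $Z_t$ with law $P_1$. The corresponding steady states $W^v$ are finite for large $v$, and they decrease to a limit $W^*\ge W$. Let $\theta$ denote the shift that deletes the first vector of uniforms. By continuity of $F$,
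$$W^v=F(W^v\circ\theta,Z_1^v),\qquad\text{and hence}\qquad W^*=F(W^*\circ\theta,Z_1).$$
Since $W^*\circ\theta$ is independent of $Z_1$ and distributed as $W^*$, the law of $W^*$ is stationary under $P_1$. The law of $W$ is also stationary, so the two coincide. Finally, $c(W^v)$ is integrable for large $v$, and dominated convergence gives
$$J_1(\bar R_v)=E[c(W^v)]\downarrow E[c(W^*)]=J_1(P_1).$$
This proves (7). ■

As an illustration, take $F(w,(A,B))=Aw+B$ and $c(w)=w$. Let $A$ and $B$ be independent, nonnegative and bounded, with $E[A]<1$. Suppose $P(A\ge a_0)>0$ and $P(B\ge b_0)>0$ for some $a_0>1$ and $b_0>0$. The steady state $W=\sum_tB_t\prod_{u<t}A_u$ satisfies
$$P(W\ge b_0a_0^t)\ge P(A\ge a_0)^t\,P(B\ge b_0),$$
so its tail decays no faster than a power. However, $J_1(R)=E_R[B]/(1-E_R[A])$ is finite on a small ball. The stationary law is unique because $\prod_{u<t}A_u\to0$ a.s. Hence $\hat I_n$ converges exponentially when this design is the best.

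For queues, the condition goes in the opposite direction: it demands more than a finite moment generating function.

*Theorem 2.3:* Suppose (1) holds, and design 1 is a first-come first-served GI/GI/$s$ queue. Let $S$ be its service time and $T$ its interarrival time, with $0<E[T]<\infty$ and load $a=E[S]/E[T]<s$. Let $X_1=c_0+V^p$, where $V$ is the stationary delay, $c_0\ge0$ and $p>0$. Then some consistent rule converges exponentially at $P$ if and only if
$$E[\exp(\lambda S^\alpha)]<\infty\quad\text{for some }\lambda>0,\qquad\text{where }\alpha=1+\frac p{s-\lfloor a\rfloor}. \tag{9}$$
When (9) holds, $\hat I_n$ is such a rule.

*Remark:* For mean delay in a single-server queue, (9) says that $S$ is sub-Gaussian. Thus with bounded service times, $\hat I_n$ converges exponentially although the time average does not. Since $\alpha>1$, condition (9) fails for every M/M/$s$ queue and every $p>0$, even though $S$, $T$ and $V$ all have finite moment generating functions near zero.

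*Proof:* The workload vector follows the Kiefer–Wolfowitz recursion: sort the workloads, add $S$ to the smallest, subtract $T$ from each, take positive parts, and sort again. This is a monotone recursion driven by $(S,-T)$, and $V$ is the smallest coordinate of $W$. At any load below $s$, it is stable and has a unique stationary law [15].

We use the following theorem of Foss and Korshunov [8]; see also Scheller-Wolf and Vesilo [19]. If the load of a GI/GI/$s$ queue lies strictly between $j$ and $j+1$, where $j\in\{0,\ldots,s-1\}$, then $E[V^p]<\infty$ if and only if the minimum of $\kappa=s-j$ independent equilibrium residual service times has a finite $p$th moment. Equivalently,
$$\int_0^\infty x^{p-1}\big(E[(S-x)^+]\big)^\kappa\,dx<\infty. \tag{10}$$
We apply this with $j=\lfloor a\rfloor$, so that $\kappa(\alpha-1)=p$. Since $E[(S-x)^+]\le x^{1-\alpha}E[S^\alpha]$, the integral in (10) is at most
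$$E[S^\alpha]^{\kappa-1}\int_0^\infty x^{\alpha-2}E[(S-x)^+]\,dx=\frac{E[S^\alpha]^\kappa}{\alpha(\alpha-1)}. \tag{11}$$

Suppose (9) holds. By (2) and monotone convergence, every $R\in B(r)$ satisfies $E_R[S^\alpha]<\infty$ and
$$E_R[S]\le\frac{r+\log E[e^{\beta S}]}\beta,\qquad\beta>0.$$
The right side can be made arbitrarily close to $E[S]$ by choosing first $\beta$ and then $r$ small. Choose $K$ with $E[S]/E[T\wedge K]<j+1$. By Pinsker's inequality, for small $r$ we have $E_R[S]/E_R[T\wedge K]<j+1$ throughout $B(r)$.

Given such an $R$, replace $T$ by $T\wedge K$ and add a nonnegative constant to $S$, so that the load lies in $(j,j+1)$. These changes can only increase the workloads. The new queue is stable, and its cost is finite by (10) and (11). Hence the original queue is stable with finite cost throughout $B(r)$, and Theorem 2.2 ii) applies.

Conversely, suppose (9) fails. Then there are powers of two $x_1<x_2<\cdots$ such that
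$$\pi_u:=P(x_u\le S<2x_u)\ge\exp(-2^{-u}x_u^\alpha).$$
Indeed, if for some $u$ the reverse inequality held at all large powers of two, then (9) would hold with $\lambda<2^{-u-\alpha}$.

Let $P_S$ be the law of $S$, and let $P_{S,u}$ be its conditional law on $[x_u,2x_u)$. Keep the interarrival law, and for large $v$ replace $P_S$ by
$$R_S=\Big(1-\sum_{u\ge v}x_u^{-\alpha}\Big)P_S+\sum_{u\ge v}x_u^{-\alpha}P_{S,u}. \tag{12}$$
By convexity,
$$D(R_S\|P_S)\le\sum_{u\ge v}x_u^{-\alpha}\log(1/\pi_u)\le2^{1-v}.$$
For large $v$, the mean service time increases strictly, and by at most $2\sum_{u\ge v}x_u^{1-\alpha}$, which tends to zero. The new load therefore lies in $(j,j+1)$, even when $a$ is an integer.

For $x\in[x_u/4,x_u/2]$ and $u\ge v$, we have $E_{R_S}[(S-x)^+]\ge x_u^{1-\alpha}/2$. Each of these nonoverlapping intervals contributes at least $2^{-\kappa}(2^{-p}-4^{-p})/p$ to the integral in (10). Hence the integral diverges, and the cost is infinite. Since $v$ is arbitrarily large, Theorem 2.2 i) completes the proof. ■

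The negative conclusion for M/M/$s$ queues does not rest on alternatives with infinite cost. Suppose $E[S^\alpha]<\infty$, and keep only the terms $v\le u\le v'$ in both sums of (12). The resulting queue has finite cost by (11), and its service law has a bounded density with respect to $P_S$. Its cost tends to infinity with $v'$, because $J_1$ is a supremum of functions continuous in total variation. Consistency at these alternatives alone therefore excludes exponential convergence.

With $\alpha=1$, the construction (12) shows that a nonnegative variable without an exponential moment has an infinite mean somewhere in every ball. Together with (2), this reduces Theorem 2.2, in the case $X_1=\xi_{1,1}$, to the moment generating function condition of [9], now imposed on the best design and necessary for every consistent rule. The negative results also cover rules that allocate a total of $n$ observations adaptively, since such a rule uses at most $n$ from each stream. They do not cover rules that assume a parametric family or a known moment bound.

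To implement the rule, one may take $k_n=M_n=\lceil\log n\rceil$ and $N_n=n\lceil\log n\rceil^2$. Each design then processes $O(n\log^3n)$ resampled inputs, and slower growth brings this count arbitrarily close to linear. All exponents above are per observed input, not per simulated event. They are also asymptotic for each fixed $P$, since $n$ must be large enough for $k_n$ and $M_n$ to reveal the correct order. The choice of truncation level discussed in [9] thus still affects when the exponential decay sets in, but every choice satisfying (4) has the same guaranteed exponent.
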